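\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\avg}{\mathrm{avg}}

\title{A Short Proof of Lyapunov Error Bounds for Quantized MDPs\\ with Unbounded Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Markov decision processes (MDPs) on unbounded subsets of $\R^n$ with a Lyapunov function $\|x\|_1^m$, Bi\c{c}er, Kara and Y\"uksel showed that a uniform quantizer with $M$ bins and an overflow bin approximates the optimal discounted cost within an explicit multiple of $M^{-\frac1n(1-\frac1m)}$. We give a short proof of this theorem, with the same hypotheses, quantizer and constant. The proof subtracts a multiple of the Lyapunov function from the error and takes a supremum; it needs no occupation measures, martingales or tail probabilities. The same argument gives their average cost bound. We also show that their bound for learned models fails as stated, and we prove a corrected bound with a faster rate.
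\end{abstract}

\noindent\textbf{Key words.} Markov decision processes, quantization, Foster--Lyapunov condition

\section{Introduction}

When the state space of an MDP is unbounded, every finite quantizer has an unbounded bin, on which the quantization error is not uniformly small. Bi\c{c}er, Kara and Y\"uksel \cite{BKY} showed that a Foster--Lyapunov condition nevertheless yields an explicit rate of convergence for the resulting finite models. The purpose of this paper is to derive their main rate theorem \cite[Theorem 2.6]{BKY} directly from the two optimality equations.

\subsection{Related Literature}

Error bounds for state aggregation go back at least to Whitt \cite{Whitt}. For non-compact spaces, asymptotic optimality of quantized models was shown in \cite{SYL}. Kara, Saldi and Y\"uksel \cite{KSY} bounded the error by the expected quantization loss along trajectories, and identified the limit of quantized Q-learning with a finite model. More recently, overflow bins have been used for controlled diffusions \cite{BKPY}, and drift conditions for learning in countable MDPs \cite{LC}.

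The only earlier proof of the rate theorem that we know is the one in \cite[Appendices A--C]{BKY}. It iterates a one-step inequality from \cite{KSY} along a measurably selected policy and rewrites the sum through a discounted occupation measure. It then bounds a moment of that measure with a supermartingale, and treats the overflow bin with the inequalities of H\"older and Markov. The average cost bound is proved separately, through invariant measures. We keep the quantizer of \cite{BKY} and the one-step inequality of \cite{KSY}, which we reprove, and dispense with the other steps.

Comparison with a Lyapunov function is a classical device. In dynamic programming it underlies weighted supremum norms \cite{Lippman}, and de Farias and Van Roy \cite{dFVR} shift an approximate value function by a multiple of a Lyapunov function to bound its error. See also \cite{vanDijk} for perturbation bounds with unbounded rewards. Closest to our argument is \cite[Lemma 3]{BMNO}, which bounds the value error in a weighted norm by a Bellman mismatch divided by $1-\beta\kappa$, where $\beta$ is the discount factor and $\kappa$ is the one-step growth factor of the weight. We subtract the Lyapunov function instead of dividing by it, as in maximum principles on unbounded domains. This produces the exact constant of \cite{BKY}. It also works without discounting, where it is a variant of Odoni's bounds on the optimal gain \cite{Odoni}.

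\subsection{Model and Cost Criteria}

The state space $\X\subseteq\R^n$ is Borel, $\U$ is the action space, $\T(\cdot|x,u)$ is the transition kernel and $c$ is the stage cost. For $0<\beta<1$, the optimal discounted and average costs are
\[
J_\beta^*(x)=\inf_\gamma \E_x^\gamma\sum_{t=0}^\infty\beta^tc(X_t,U_t),\qquad
J_{\avg}^*(x)=\inf_\gamma\limsup_{T\to\infty}\frac1T\,\E_x^\gamma\sum_{t=0}^{T-1}c(X_t,U_t),
\]
where $\gamma$ ranges over all history dependent policies. Throughout, we fix $m\ge1$ (in \cite{BKY}, $m>1$) and write
\[
V(x)=\|x\|_1^m,\qquad \T_ug(x)=\int g(x')\,\T(dx'|x,u).
\]

\subsection{Contributions}

\textbf{(i)} Theorem \ref{thm:disc} is the discounted cost bound \cite[Theorem 2.6]{BKY}. Its proof, in Appendix \ref{app:disc}, is our main contribution and assumes only the standard optimality equations. \textbf{(ii)} Theorem \ref{thm:avg} is the average cost bound \cite[Theorem 2.8]{BKY}, obtained by the same argument. Proposition \ref{prop:general} covers state spaces which omit the origin, where the quantizer of \cite{BKY} is not defined. \textbf{(iii)} Example \ref{ex:learn} shows that the learning bound \cite[Theorem 3.3]{BKY} does not hold as stated. Theorem \ref{thm:learn} gives a corrected bound, in which the exponent $1-\frac1m$ improves to $1-\frac1{m+1}$.

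\section{Error Bounds on Finite Model Approximations}

\subsection{Approximate Model Construction}

A quantizer is a finite Borel partition $\{B_i\}$ of $\X$. Given a probability measure $\hat\pi_i$ on $\X$ for each bin, called its weighting measure, the finite model has the bins as states, with costs and transitions
\[
C^*(i,u)=\int c(x',u)\,\hat\pi_i(dx'),\qquad P^*(j|i,u)=\int\T(B_j|x',u)\,\hat\pi_i(dx').
\]
Its optimal costs $\hat J_\beta$ and $\hat J_{\avg}$ are regarded as functions on $\X$ which are constant on each bin. The quantization loss is
\[
L(x)=\int\|x-x'\|_1\,\hat\pi_i(dx'),\qquad x\in B_i .
\]

The \emph{uniform quantizer of radius $R$} cuts $[-R,R]^n$ into $M=k^n$ congruent cubes, where $k$ is a positive integer. Its bins are the nonempty intersections of these cubes with $\X$, together with the \emph{overflow bin} $\X\setminus[-R,R]^n$. Each cubic bin carries an arbitrary weighting measure concentrated on that bin. In Theorems \ref{thm:disc} and \ref{thm:avg} the overflow bin is mapped to the origin, that is, its weighting measure is $\delta_0$. This is the construction of \cite[Appendix C]{BKY}, and it presupposes $0\in\X$.

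\subsection{Error Bounds for the Discounted Cost Criterion}

We work under the hypotheses of \cite{BKY}.

\begin{assumption}\label{as:model}
The set $\U$ is a compact subset of a Euclidean space, and $c$ is nonnegative, bounded and continuous. The map $(x,u)\mapsto\T_ug(x)$ is continuous whenever $g$ is bounded and continuous.
\end{assumption}

\begin{assumption}\label{as:lip}
There are $\alpha_c,\alpha_T>0$ such that, for all $x,x'\in\X$ and $u\in\U$,
\[
|c(x,u)-c(x',u)|\le\alpha_c\|x-x'\|_1,\qquad
\|\T(\cdot|x,u)-\T(\cdot|x',u)\|_{TV}\le\alpha_T\|x-x'\|_1 .
\]
\end{assumption}

Under Assumption \ref{as:model}, it is standard (see e.g.\ \cite[Chapter 8]{HLL}) that $J_\beta^*$ and $\hat J_\beta$ are Borel, take values in $[0,\|c\|_\infty/(1-\beta)]$, and satisfy the optimality equations
\begin{equation}\label{eq:dcoe}
\begin{aligned}
J_\beta^*(x)&=\inf_u\big\{c(x,u)+\beta\T_uJ_\beta^*(x)\big\},\\
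\hat J_\beta(x)&=\inf_u\int\big(c(x',u)+\beta\T_u\hat J_\beta(x')\big)\,\hat\pi_i(dx'),\qquad x\in B_i .
\end{aligned}
\end{equation}

\begin{theorem}[{\cite[Theorem 2.6]{BKY}}]\label{thm:disc}
Let Assumptions \ref{as:model} and \ref{as:lip} hold, and suppose that for some $\alpha>0$ and $b\ge0$,
\begin{equation}\label{eq:drift}
\T_uV(x)\le(1-\alpha)V(x)+b,\qquad x\in\X,\ u\in\U .
\end{equation}
For $x_0\in\X$, put
\begin{equation}\label{eq:constants}
K_\beta=\alpha_c+\frac{\beta\alpha_T\|c\|_\infty}{1-\beta},\qquad
C=\frac{(1-\beta)\|x_0\|_1^m+\beta b}{1-\beta(1-\alpha)} .
\end{equation}
Then the uniform quantizer of radius $R=(Ck)^{1/m}$ satisfies
\begin{equation}\label{eq:disc}
\big|\hat J_\beta(x_0)-J_\beta^*(x_0)\big|\le K_\beta\,\frac{(2n+1)\,C^{1/m}}{(1-\beta)\,M^{\frac1n(1-\frac1m)}} .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:disc}.
\end{proof}

\begin{remark}
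The radius, including its dependence on $x_0$, is the one chosen in \cite{BKY}. The idea of the proof is that $L$ is bounded \emph{pointwise} by an affine function of $V$, and that \eqref{eq:drift} passes such a bound from $L$ to the error. Hence the law of the state process never has to be estimated.
\end{remark}

\subsection{Error Bounds for the Average Cost Criterion}

\begin{assumption}\label{as:minor}
There is a nonzero measure $\mu$ on $\X$ with $\T(\cdot|x,u)\ge\mu$ for all $x$ and $u$.
\end{assumption}

We recall how this assumption yields the average cost optimality equations. The measure $\T(\cdot|x,u)-\mu$ is nonnegative with mass $1-\mu(\X)$. Therefore $g\mapsto\inf_u\{c(\cdot,u)+\T_ug\}-\int g\,d\mu$ is a contraction of the set of continuous functions with values in $[0,\|c\|_\infty/\mu(\X)]$. The same holds for the finite model, since $P^*(j|i,u)\ge\mu(B_j)$. The fixed points $h$ and $\hat h$, with $j^*=\int h\,d\mu$ and $\hat j=\int\hat h\,d\mu$, satisfy
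\begin{equation}\label{eq:acoe}
\begin{aligned}
j^*+h(x)&=\inf_u\big\{c(x,u)+\T_uh(x)\big\},\\
\hat j+\hat h(x)&=\inf_u\int\big(c(x',u)+\T_u\hat h(x')\big)\,\hat\pi_i(dx'),\qquad x\in B_i .
\end{aligned}
\end{equation}
Since $h$ and $\hat h$ are bounded, the usual verification theorem \cite{ABFGM} gives $J_{\avg}^*\equiv j^*$ and $\hat J_{\avg}\equiv\hat j$.

\begin{theorem}[{\cite[Theorem 2.8]{BKY}}]\label{thm:avg}
Let Assumptions \ref{as:model}, \ref{as:lip} and \ref{as:minor} hold, and suppose that for some Borel $W:\X\to[0,\infty)$ and $b\ge0$,
\begin{equation}\label{eq:driftavg}
\T_uW(x)\le W(x)-V(x)+b,\qquad x\in\X,\ u\in\U .
\end{equation}
Put $K_{\avg}=\alpha_c+\alpha_T\|c\|_\infty/\mu(\X)$. Then the uniform quantizer of radius $R=(bk)^{1/m}$ satisfies, for all $x_0\in\X$,
\begin{equation}\label{eq:avg}
\big|\hat J_{\avg}(x_0)-J_{\avg}^*(x_0)\big|\le K_{\avg}\,\frac{(2n+1)\,b^{1/m}}{M^{\frac1n(1-\frac1m)}} .
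\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:avg}.
\end{proof}

If the origin is not a state, the overflow bin cannot be mapped to it. Both bounds remain true after a change of quantizer.

\begin{proposition}\label{prop:general}
Suppose that $0\notin\X$. Under the hypotheses of Theorem \ref{thm:disc} (respectively, Theorem \ref{thm:avg}), there is a quantizer with at most $M=k^n$ bins, each weighted by a point mass inside it, for which \eqref{eq:disc} (respectively, \eqref{eq:avg}) holds.
\end{proposition}

\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

\section{Error Bounds for Quantized Q-Learning and Empirical Model Learning}

In learning, the weighting measures are imposed by the data. Quantized Q-learning and empirical model learning lead to the finite model with $\hat\pi_i=\pi(\cdot|B_i)$, where $\pi$ is the invariant measure under exploration \cite{KSY,BKY}. We call this the \emph{learned model}. It is defined when every bin has positive $\pi$-measure.

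Under the hypotheses of Theorem \ref{thm:disc} with $m>1$, \cite[Theorem 3.3]{BKY} asserts that for some quantizer the learned model satisfies \eqref{eq:disc} with $4$ in place of $2n+1$. Step 3.b of the proof given there substitutes an upper bound on the $\pi$-measure of the overflow bin into a denominator. The assertion itself also needs an additional hypothesis.

\begin{example}\label{ex:learn}
Let $\X=\R$, let there be one action, let $c(x)=\min(|x|,1)$, and let $\T(\cdot|x)$ be uniform on $[1,2]$ for every $x$. Assumptions \ref{as:model} and \ref{as:lip} hold, as does \eqref{eq:drift} with $\alpha=1$ and $b=2^m$. The measure $\pi$ is uniform on $[1,2]$, where $c=1$. Thus every learned model has $\hat J_\beta\equiv1/(1-\beta)$, whereas $J_\beta^*(0)=\beta/(1-\beta)$. The error at $x_0=0$ equals $1$, however many bins are used.
\end{example}

If the bins of the uniform quantizer do have positive measure, no information on the overflow weighting measure is needed, because the cost is bounded.

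\begin{theorem}\label{thm:learn}
Let Assumptions \ref{as:model} and \ref{as:lip} and the drift condition \eqref{eq:drift} hold. Take the uniform quantizer of radius $R=k^{1/(m+1)}$, with any weighting measure for the overflow bin. Then for all $x_0\in\X$, with $K_\beta$ and $C$ as in \eqref{eq:constants},
\begin{equation}\label{eq:learn}
\big|\hat J_\beta(x_0)-J_\beta^*(x_0)\big|\le\frac{2nK_\beta+C\|c\|_\infty/(1-\beta)}{(1-\beta)\,M^{\frac1n(1-\frac1{m+1})}} .
\end{equation}
In particular, \eqref{eq:learn} holds for the learned model whenever these bins have positive $\pi$-measure.
\end{theorem}

\begin{proof}
See Appendix \ref{app:learn}.
\end{proof}

This quantizer does not depend on $x_0$. Since $1-\frac1{m+1}>1-\frac1m$, for $C>0$ and all large $M$ the bound \eqref{eq:learn} is smaller than the one asserted in \cite[Theorem 3.3]{BKY}.

\section{Concluding Remarks}

The discounted, average cost and learning bounds all follow from one comparison of the error with a Lyapunov function. In the first two, the quantizer enters only through an inequality of the form $L\le a+dV$. Any other quantizer for which such an inequality can be checked therefore comes with an error bound, by the same proof.

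\appendix

\section{Proof of Theorem \ref{thm:disc}}\label{app:disc}

Let $e=|\hat J_\beta-J_\beta^*|$, which is a bounded Borel function.

\medskip\noindent\textbf{Step 1 (one transition).}
Each function $F_u=c(\cdot,u)+\beta\T_u\hat J_\beta$ is $K_\beta$-Lipschitz, by Assumption \ref{as:lip} and the bound $\|\hat J_\beta\|_\infty\le\|c\|_\infty/(1-\beta)$. For $x\in B_i$, the equations \eqref{eq:dcoe} read
\[
\hat J_\beta(x)=\inf_u\int F_u\,d\hat\pi_i,\qquad
J_\beta^*(x)=\inf_u\big\{F_u(x)+\beta\T_u(J_\beta^*-\hat J_\beta)(x)\big\}.
\]
Since $|\int F_u\,d\hat\pi_i-F_u(x)|\le K_\beta L(x)$, subtracting gives
\begin{equation}\label{eq:onestep}
e\le K_\beta L+\beta\sup_u\T_ue .
\end{equation}

\noindent\textbf{Step 2 (the loss).}
Let $R>0$. A cubic bin has $\ell_1$-diameter at most $2nR/k$. On the overflow bin $\|x\|_1>R$, so $L(x)=\|x\|_1\le R^{1-m}V(x)$. Hence $L\le2nR/k+R^{1-m}V$ on $\X$, and with $A=2nK_\beta R/k$ and $D=K_\beta R^{1-m}$,
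\begin{equation}\label{eq:affine}
e\le A+DV+\beta\sup_u\T_ue .
\end{equation}

\noindent\textbf{Step 3 (comparison).}
Put $\lambda=D/(1-\beta(1-\alpha))$ and $s=\sup_{\X}(e-\lambda V)$, which is finite. Inserting $e\le s+\lambda V$ into the right side of \eqref{eq:affine} and using \eqref{eq:drift},
\[
e\le A+DV+\beta\big(s+\lambda(1-\alpha)V+\lambda b\big)=A+\beta s+\beta\lambda b+\lambda V .
\]
Thus $s\le A+\beta s+\beta\lambda b$, and so
\begin{equation}\label{eq:compare}
(1-\beta)e(x_0)\le(1-\beta)\big(s+\lambda V(x_0)\big)\le A+\lambda\big(\beta b+(1-\beta)V(x_0)\big)=A+DC .
\end{equation}
As $R^m=Ck$, we have $A+DC=(2n+1)K_\beta R/k=(2n+1)K_\beta C^{1/m}k^{-(1-1/m)}$, which is \eqref{eq:disc}.

\medskip
Step 3 derives \eqref{eq:compare} from \eqref{eq:affine} for any $A,D\ge0$. This also settles the degenerate case $R=C=0$: there $L(x)=\|x\|_1\le\varepsilon+\varepsilon^{1-m}V(x)$ for every $\varepsilon>0$, so $(1-\beta)e(x_0)\le K_\beta\varepsilon$ and $e(x_0)=0$. \qed

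\section{Proof of Theorem \ref{thm:avg}}\label{app:avg}

Choose $\sigma\in\{-1,1\}$ with $\sigma(\hat j-j^*)=|\hat j-j^*|$, and let $g=\sigma(\hat h-h)$. Each function $c(\cdot,u)+\T_u\hat h$ is $K_{\avg}$-Lipschitz. Subtract the equations \eqref{eq:acoe} as in Step 1 above, using $\sigma(\inf_ua_u-\inf_ua'_u)\le\sup_u\sigma(a_u-a'_u)$. For $R>0$, Step 2 then gives
\[
|\hat j-j^*|+g\le K_{\avg}L+\sup_u\T_ug\le A+DV+\sup_u\T_ug,
\]
where $A=2nK_{\avg}R/k$ and $D=K_{\avg}R^{1-m}$. Let $s=\sup_{\X}(g-DW)$, which is finite. By \eqref{eq:driftavg}, $\T_ug\le s+D(W-V+b)$, so
\[
|\hat j-j^*|+g-DW\le A+Db+s .
\]
Taking the supremum over $\X$ and cancelling $s$ yields $|\hat j-j^*|\le A+Db$. Since $R^m=bk$, this is \eqref{eq:avg}. If $R=b=0$, take $A=K_{\avg}\varepsilon$ and $D=K_{\avg}\varepsilon^{1-m}$ and let $\varepsilon\to0$. \qed

\section{Proof of Proposition \ref{prop:general}}\label{app:general}

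Let $\theta=C$ in the discounted case and $\theta=b$ in the average case. Then $\theta>0$. Indeed, $C>0$ because $x_0\ne0$. If $b=0$ in \eqref{eq:driftavg}, then $\sum_t\E V(X_t)\le W(x_0)$ under any policy, which contradicts $\E V(X_t)\ge\int V\,d\mu>0$ for $t\ge1$.

Put $R=(\theta k)^{1/m}$ and $r=(1-\frac1m)R$. Cut $[-r,r]^n$ into $M$ congruent cubes with centers $p_i$, and choose $y_i\in\X$ with $\|y_i-p_i\|_1\le\inf_{x\in\X}\|x-p_i\|_1+R/k$. Assign each state to a nearest $y_i$, breaking ties by the smallest index and discarding empty bins, and set $\hat\pi_i=\delta_{y_i}$. Young's inequality gives $\|x\|_1\le r+V(x)/(mR^{m-1})$. Hence, for $x\in\X$,
\begin{align*}
L(x)&\le\frac Rk+2\min_i\|x-p_i\|_1\le\frac Rk+\frac{2nr}k+2\big(\|x\|_1-r\big)^+\le a+dV(x),
\end{align*}
where $a=(R+2nr)/k$ and $d=2/(mR^{m-1})$. Moreover,
\[
a+d\theta=\Big(1+2n\big(1-\tfrac1m\big)+\tfrac2m\Big)\frac Rk\le(2n+1)\frac Rk .
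\]
Use this bound on $L$ in place of Step 2 in Appendices \ref{app:disc} and \ref{app:avg}. \qed

\section{Proof of Theorem \ref{thm:learn}}\label{app:learn}

Let $e=|\hat J_\beta-J_\beta^*|$ and $H=\|c\|_\infty/(1-\beta)$. On the cubic bins, \eqref{eq:onestep} holds with $L\le2nR/k$. On the overflow bin, $e\le H\le HR^{-m}V$, since both value functions lie in $[0,H]$. Thus \eqref{eq:affine} holds on $\X$ with $A=2nK_\beta R/k$ and $D=HR^{-m}$. Since $R/k=R^{-m}=k^{-m/(m+1)}$, the bound \eqref{eq:compare} is \eqref{eq:learn}. \qed

\end{document}
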